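\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newcommand\rel[1]{\mathbb{#1}}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\pol}{Pol}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\maj}{Maj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[No tractable $\omega$-categorical sandwich, assuming ETH]{A tractable promise CSP with no tractable $\omega$-categorical sandwich, assuming ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

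\begin{abstract}
A promise constraint satisfaction problem is usually solved by sandwiching a tractable CSP template between its two structures. Finite sandwiches do not always suffice, and Mottet showed that $\omega$-categorical ones sometimes succeed where finite ones fail. We prove that, assuming the Exponential Time Hypothesis (ETH), $\omega$-categorical sandwiches do not always suffice either: the tractable Boolean problem $(2,4)$-SAT has none whose CSP is in P. Unconditionally, it has none whose CSP is definable in fixed-point logic with counting, although it has a sandwich with this property. The main tool is a new hardness criterion. Under ETH, an $\omega$-categorical CSP is outside P as soon as the polymorphisms from one finite substructure to the template have a minion homomorphism to the minion of probability distributions.
\end{abstract}

\maketitle

\section{Introduction}

The constraint satisfaction problem $\CSP(\rel C)$ asks whether a given finite structure has a homomorphism to a fixed structure $\rel C$, the template. Its complexity is known for all finite templates~\cite{Bulatov,Zhuk}. This paper concerns the relationship between two extensions of that theory.

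The first is that of \emph{promise} CSPs. For finite structures $\rel A\to\rel B$, the problem $\PCSP(\rel A,\rel B)$ is to tell the inputs that map to $\rel A$ from those that do not map to $\rel B$. Our running example is $(2,4)$-SAT. The input is a 4-CNF formula, and one must distinguish formulas in which two literals of every clause can be made true from unsatisfiable ones. This problem is solvable in polynomial time~\cite{AGH}.

The second is that of CSPs with \emph{$\omega$-categorical} templates. These may be infinite, but have only finitely many $k$-tuples up to automorphisms, for each $k$. They include the finite templates, the temporal ones, and all those covered by the Bodirsky--Pinsker conjecture~\cite{BPP}.

\subsection{Tractability by $\omega$-categorical sandwiches}

A \emph{sandwich} of $(\rel A,\rel B)$ is a structure $\rel C$ with $\rel A\to\rel C\to\rel B$. Any algorithm for $\CSP(\rel C)$ solves $\PCSP(\rel A,\rel B)$, and Brakensiek and Guruswami~\cite{BG} conjectured that every tractable promise CSP is solved in this way.

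Barto~\cite{Barto} proved that all finite sandwiches of the tractable problem 1-in-3 versus Not-All-Equal are NP-hard. Asimi and Barto~\cite{AsimiBarto} did the same for further Boolean problems, including $(2,4)$-SAT. Barto also raised the problem of extending his theorem to $\omega$-categorical sandwiches, possibly for a different template, so as to show that some promise CSP needs a truly infinitary algorithm~\cite[Section~1.3]{Barto}.

Subsequent work showed that $\omega$-categorical sandwiches are more powerful than finite ones. Mottet~\cite{Mottet} used temporal structures to build finite promise templates that have a tractable $\omega$-categorical sandwich but only NP-hard finite ones. Pinsker, Rydval, Sch\"obi, Spiess and Winkler~\cite{PRSSW} obtained such examples from every non-trivial tractable template in the Bodirsky--Pinsker class, up to Datalog reductions. These results leave open whether every tractable promise CSP has a tractable $\omega$-categorical sandwich.

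We answer this in the negative under a standard assumption. Say that \emph{circuit satisfiability is subexponential} if, for every $\varepsilon>0$, satisfiability of Boolean circuits with $n$ inputs and size $s$ can be decided in time $2^{\varepsilon n}s^{O(1)}$. The Exponential Time Hypothesis (ETH)~\cite{IP} implies that this is false. We write FPC for fixed-point logic with counting.

\begin{theorem}\label{thm:main}
The template of $(2,4)$-SAT has a sandwich whose CSP is definable in FPC, and hence is in P. For every $\omega$-categorical sandwich $\rel C$ of this template, the following hold:
\begin{itemize}
\item $\CSP(\rel C)$ is not in P unless circuit satisfiability is subexponential; in particular, it is not in P under ETH,
\item $\CSP(\rel C)$ is not definable in FPC.
\end{itemize}
\end{theorem}

Nothing is assumed about $\rel C$ beyond $\omega$-categoricity: we need no homogeneity in a finite language, no Ramsey property, and no bound on the growth of the number of orbits. In return, the first item uses a stronger hypothesis than $\mathrm P\neq\mathrm{NP}$, and we do not prove that $\CSP(\rel C)$ is NP-hard. We also do not settle Barto's question for the specific template 1-in-3 versus Not-All-Equal~\cite[Question~4.1]{Barto}.

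The proof has two independent parts, which we describe next.

\subsection{Hardness from states}

Let $\rel A$ be a finite structure with $\rel A\to\rel C$. A \emph{state} of $\pol(\rel A,\rel C)$ assigns to each polymorphism a probability distribution on its coordinates, compatibly with taking minors. In other words, it is a minion homomorphism to the real version of the minion that describes the basic linear programming relaxation~\cite{BBKO}.

A state made of point masses is a minion homomorphism to the projections, and this is the usual algebraic reason for $\CSP(\rel C)$ to be NP-hard~\cite{wonderland,BBKO}. An arbitrary state is no reason for hardness in general, because linear programming has one. For $\omega$-categorical templates the situation is different.

\begin{theorem}\label{thm:criterion}
Let $\rel C$ be $\omega$-categorical, and let $\rel A$ be a finite structure such that $\rel A\to\rel C$ and $\pol(\rel A,\rel C)$ has a state. If\/ $\CSP(\rel C)$ is in P, then circuit satisfiability is subexponential.
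\end{theorem}

For example, suppose that $\rel C$ lies between $0/1$ programming and its linear relaxation:
\[
(\{0,1\};\,x+y+z=1,\ x=0)\longrightarrow\rel C\overset{h}{\longrightarrow}([0,1];\,x+y+z=1,\ x=0).
\]
Sending $f$ to the measure $U\mapsto h(f(\chi_U))$, where $\chi_U$ is the characteristic function of $U$, defines a state. So under ETH no such $\rel C$ is both $\omega$-categorical and tractable.

The idea of the proof is the following. The states form a compact set on which $\aut(\rel C)$ acts. Since there are finitely many orbits, any state can be modified to have bounded support on a chosen polymorphism, while a fixed number of its values are kept. We split the inputs of a circuit into $\kappa$ blocks and apply this repeatedly to determine the inputs, using one kept value per block to remember the earlier choices. The resulting instance has size about $4^{n/\kappa}$, and $\omega$-categoricity allows us to take $\kappa$ arbitrarily large. Splitting variables into blocks is a standard device in parameterized complexity~\cite{ADF}, and the equations we impose are a fragment of the Sherali--Adams relaxation~\cite{SA}.

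\subsection{States from sandwiches}

The second part shows that linear programming is present in every sandwich of $(2,4)$-SAT that is not NP-hard. It does not use $\omega$-categoricity. We write $(\rel S_2,\rel S_1)$ for the template of $(2,4)$-SAT.

\begin{theorem}\label{thm:states}
Let $\rel C$ be any sandwich of $(\rel S_2,\rel S_1)$. Then $\pol(\rel S_2,\rel C)$ has a state, or $\CSP(\rel C)$ is NP-hard.
\end{theorem}

The proof composes two polymorphisms, as in~\cite{Barto,AsimiBarto}. The cyclic operations used there are not available for infinite structures. We use instead an outer function that is a majority on Boolean inputs, and it serves as a scale on which the values of the inner function are weighed. This resembles Savage's construction of a probability measure from a comparative probability~\cite{Savage}.

\section{Definitions}\label{sect:defs}

We write $[n]$ for $\{1,\dots,n\}$. Structures are relational and have finite signature, and $\rel A\to\rel B$ means that there is a homomorphism from $\rel A$ to $\rel B$. The \emph{size} of a finite structure is the number of its elements plus the number of tuples in its relations. For $j\in\{1,2\}$ let
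\[
\rel S_j=(\{0,1\};\ x\neq y,\ x_1+x_2+x_3+x_4\geq j).
\]
Then $\PCSP(\rel S_2,\rel S_1)$ is $(2,4)$-SAT, with negation expressed by $\neq$.

\subsection{Countably categorical structures}

A finite or countable structure $\rel C$ is \emph{$\omega$-categorical} if its automorphism group $\aut(\rel C)$ has finitely many orbits on $C^k$ for every $k$.

\subsection{Polymorphisms}

Let $X$ be a finite non-empty set. A \emph{polymorphism} of arity $X$ from $\rel A$ to $\rel C$ is a homomorphism $f\colon\rel A^X\to\rel C$, and $\pol(\rel A,\rel C)$ is the collection of all of them. For $\pi\colon X\to Y$, the \emph{minor} $f^\pi$ is the polymorphism of arity $Y$ given by $f^\pi(a)=f(a\circ\pi)$. We call polymorphisms of arity $\{0,1\}$ \emph{binary}.

\begin{definition}
A \emph{state} of $\pol(\rel A,\rel C)$ is a map $\xi$ that assigns to each polymorphism $f$ of arity $X$ a probability measure $\xi(f)$ on $X$, such that $\xi(f^\pi)(U)=\xi(f)(\pi^{-1}(U))$ for all $\pi\colon X\to Y$ and $U\subseteq Y$.
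\end{definition}

For binary $b$ put $\xi\langle b\rangle=\xi(b)(\{1\})$. For $S\subseteq X$ let $f[S]$ be the binary minor $f^{\chi_S}$. Thus $\xi(f)(S)=\xi\langle f[S]\rangle$. The states form a closed subset of a product of simplices, and therefore a compact space.

A \emph{minor condition} $\Sigma$ consists of finitely many symbols $f$, each with an arity $X_f$, and of identities $f^\pi\approx g$. It is \emph{satisfied} in $\pol(\rel A,\rel C)$ if the symbols can be interpreted by polymorphisms so that all the identities hold.

For finite $\rel A$, let $\rel I^{=}(\Sigma,\rel A)$ be the disjoint union of the powers $\rel A^{X_f}$, with an additional binary relation $E$. This relation links $(f,a\circ\pi)$ to $(g,a)$ for every identity $f^\pi\approx g$ and every $a\in A^{X_g}$. Let $\rel I(\Sigma,\rel A)$ be obtained by contracting the connected components of $E$ and then forgetting $E$. By construction, $\Sigma$ is satisfied in $\pol(\rel A,\rel C)$ if and only if $\rel I(\Sigma,\rel A)\to\rel C$. For fixed $\rel A$ and bounded arities, the size of $\rel I(\Sigma,\rel A)$ is linear in the number of symbols.

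\subsection{Algorithmic notions}

A \emph{literal} $\lambda$ is a statement $x=0$ or $x=1$ about a Boolean variable, and $\bar\lambda$ is the opposite literal. A \emph{term} $T$ is a set of literals, possibly contradictory, and $\var(T)$ is its set of variables. We identify partial assignments with non-contradictory terms.

A \emph{formula} $\Phi$ consists of $s$ variables and a set of \emph{forbidden} terms, each with one, two or three literals. A \emph{partial solution} is a partial assignment that contains no forbidden term, and a \emph{solution} is a total one. A set $P$ of literals is \emph{closed} if $\bar\lambda\in P$ whenever $T$ is forbidden, $\lambda\in T$ and $T\setminus\{\lambda\}\subseteq P$. Every formula comes with $n$ distinguished variables, its \emph{inputs}, and we require:
\begin{equation}\label{eq:inputs}
\text{a closed set containing a literal of every input contains a literal of every variable.}
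\end{equation}

A 3-CNF is a formula in which all variables are inputs. A circuit with $n$ inputs, $s$ nodes and fan-in at most two gives a formula whose variables are the nodes. We forbid the value $0$ at the output, and the assignments to a gate and its predecessors that disagree with the function of the gate. Then \eqref{eq:inputs} holds by induction along the circuit, and the formula has a solution exactly when the circuit is satisfiable.

For $k\geq1$, let $\Lambda_k(\Phi)$ be the following minor condition. For each non-empty set $Q$ of at most $k$ variables it has a symbol $g_Q$, whose arity is the set of partial solutions with domain $Q$. Its identities are $g_Q^\rho\approx g_{Q'}$, where $Q'\subseteq Q$ and $\rho$ is the restriction map. If one of the arities is empty, we regard $\Lambda_k(\Phi)$ as never satisfied. The next statement is the combinatorial gap theorem of Barto and Kozik, applied to the sets of partial solutions $\sel(g_Q)$.

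\begin{theorem}[\cite{BartoKozik}]\label{thm:BK}
Let $\rel D\to\rel B$ be finite structures and $d,r\geq1$. Suppose that every $f\in\pol(\rel D,\rel B)$ is assigned a non-empty set $\sel(f)$ of at most $d$ of its coordinates, with the following property. Whenever $f_0,\dots,f_r$ satisfy $f_{i+1}=f_i^{\pi_{i,i+1}}$ for all $i<r$, there are $i<j$ with $\pi_{i,j}(\sel(f_i))\cap\sel(f_j)\neq\emptyset$, where $\pi_{i,j}=\pi_{j-1,j}\circ\dots\circ\pi_{i,i+1}$.

Then there is $k$ such that a formula $\Phi$ has a solution whenever $\Lambda_k(\Phi)$ is satisfied in $\pol(\rel D,\rel B)$.
\end{theorem}

\section{Hardness from states}\label{sect:hardness}

Throughout this section, $\rel A$ is a finite structure such that $\rel A\to\rel C$ and $\pol(\rel A,\rel C)$ has a state.

\subsection{States with small support}

The following lemma is the only place where automorphisms are used.

\begin{lemma}\label{lem:support}
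Suppose that $\aut(\rel C)$ has at most $L$ orbits on tuples of length $(k+1)|A|^2$. Let $\xi$ be a state, let $b_1,\dots,b_k\in\pol(\rel A,\rel C)$ be binary, and let $f\in\pol(\rel A,\rel C)$ have any arity $X$. Then there is a state $\xi'$ such that $\xi'\langle b_i\rangle=\xi\langle b_i\rangle$ for all $i\in[k]$, and $\xi'(f)$ is supported on at most $L$ points.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of states $\zeta$ with $\zeta\langle b_i\rangle=\xi\langle b_i\rangle$ for all $i$. It is compact and non-empty, so for $S\subseteq X$ we can define
\[
\mu(S)=\max_{\zeta\in\mathcal K}\zeta(f)(S).
\]

We first show that $\mu$ takes at most $L$ values. View $(b_1,\dots,b_k,f[S])$ as a tuple of $(k+1)|A|^2$ elements of $C$. Suppose that the tuples for $S$ and $S'$ lie in the same orbit. Then some $\alpha\in\aut(\rel C)$ satisfies $\alpha\circ b_i=b_i$ for all $i$ and $\alpha\circ f[S]=f[S']$. For $\zeta\in\mathcal K$, define $\zeta_\alpha(g)=\zeta(\alpha\circ g)$. This is a state, because composition with $\alpha$ commutes with taking minors, and it belongs to $\mathcal K$. Moreover,
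\[
\zeta_\alpha(f)(S)=\zeta\langle\alpha\circ f[S]\rangle=\zeta\langle f[S']\rangle=\zeta(f)(S').
\]
Hence $\mu(S)\geq\mu(S')$, and equality follows by symmetry.

Now suppose that $\mu(S)<1$, and let $\zeta\in\mathcal K$ attain $\mu(S)$. Some $x\in X\setminus S$ has positive mass under $\zeta(f)$, so $\mu(S\cup\{x\})>\mu(S)$. Starting from the empty set, we can repeat this step fewer than $L$ times, and we end with a set $S$ such that $\mu(S)=1$. Let $\xi'\in\mathcal K$ attain this maximum.
\end{proof}

\subsection{The reduction}\label{sect:reduction}

Fix $\kappa\geq1$, and assume that $\aut(\rel C)$ has a finite number $L$ of orbits on tuples of length $(\kappa+2)|A|^2$. Fix also an integer $m\geq2L$, which will be chosen much larger than $L$.

Let $\Phi$ be a formula whose number $n$ of inputs is a multiple of $\kappa m$. Split the inputs into $\kappa$ \emph{blocks} of size $n/\kappa$, and split each block into \emph{chunks} of size $m$. Put $d=Ln/m$. A set of variables is \emph{small} if it is contained in the union of one block, at most $d$ further inputs, and at most three further variables.

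\begin{definition}
The minor condition $\Sigma(\Phi)$ has the following symbols:
\begin{itemize}
\item a symbol $u$ of arity $\{*\}$,
\item a binary symbol $b_T$ for each term $T$ such that $\var(T)$ is small,
\item a symbol $f_{T,Y}$ of arity $\{0,1\}^Y\cup\{*\}$ whenever $T$ is a term, $Y$ is a chunk or consists of a single variable, and $\var(T)\cup Y$ is small.
\end{itemize}
Its identities are
\[
f_{T,Y}[\{0,1\}^Y]\approx b_T,\qquad f_{T,Y}[\{a\}]\approx b_{T\cup a}\quad\text{for all } a\in\{0,1\}^Y,
\]
together with $u[\{*\}]\approx b_\emptyset$, and $u[\emptyset]\approx b_T$ for every forbidden term $T$.
\end{definition}

One should read $b_T$ as the truth value of $T$. The symbol $f_{T,Y}$ stands for the values of the variables in $Y$ if $T$ is true, and for $*$ otherwise.

Suppose that $\Sigma(\Phi)$ is satisfied in $\pol(\rel A,\rel C)$, and denote the witnessing polymorphisms by the same letters as the symbols. For a state $\xi$, define the \emph{weight} $w_\xi(T)=\xi\langle b_T\rangle\in[0,1]$.

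\begin{lemma}\label{lem:weights}
Let $w=w_\xi$. The following hold whenever the terms involved have small sets of variables:
\begin{enumerate}
\item $w(\emptyset)=1$, and $w(T)=0$ if $T$ is forbidden.
\item $w(T)=w(T\cup\{\lambda\})+w(T\cup\{\bar\lambda\})$.
\item If $T\subseteq T'$, then $w(T')\leq w(T)$.
\item If $w(e\cup p)=w(e)$ and $e\subseteq e'$, then $w(e'\cup p)=w(e')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from the identities for $u$. Item (2) follows from the identities for $f_{T,Y}$, where $Y$ consists of the variable of $\lambda$. Item (3) follows from (2) by adding one literal at a time.

For (4), it suffices to treat $e'=e\cup\{\lambda\}$. By (2),
\[
w(e\cup\{\lambda\}\cup p)+w(e\cup\{\bar\lambda\}\cup p)=w(e\cup p)=w(e)=w(e\cup\{\lambda\})+w(e\cup\{\bar\lambda\}).
\]
By (3), each summand on the left is at most the corresponding summand on the right. So both inequalities are equalities.
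\end{proof}

We think of $w(e\cup p)=w(e)>0$ as saying that $p$ is certain given $e$. In the next proof, each application of Lemma~\ref{lem:support} makes $m$ more inputs certain and adds at most $L$ literals to $e$.

\begin{proposition}\label{prop:reduction}
The formula $\Phi$ has a solution if and only if $\Sigma(\Phi)$ is satisfied in $\pol(\rel A,\rel C)$.
\end{proposition}

\begin{proof}
Let $z$ be a solution. Interpret $u$ by the identity map of $A$. If $T\subseteq z$, interpret $b_T$ and $f_{T,Y}$ by the projections onto the coordinates $1$ and $z|_Y$, respectively. Otherwise, use the projections onto $0$ and $*$. All the identities hold, and composing with a homomorphism $\rel A\to\rel C$ gives witnesses in $\pol(\rel A,\rel C)$.

Conversely, suppose that $\Sigma(\Phi)$ is satisfied. Enumerate the chunks as $Y_1,\dots,Y_{n/m}$. For a partial assignment $p$ of the inputs, let $p_i$ be its restriction to the $i$th block.

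\begin{claim}\label{claim:induction}
For each $j\in\{0,\dots,n/m\}$, there are a state $\xi$, a term $e$ with at most $jL$ literals, all on inputs, and an assignment $p$ of $Y_1\cup\dots\cup Y_j$, such that
\begin{equation}\label{eq:invariant}
w_\xi(e\cup p_i)=w_\xi(e)>0\qquad\text{for all } i\in[\kappa].
\end{equation}
\end{claim}

\begin{proof}
For $j=0$, take any state and $e=p=\emptyset$. Suppose that $\xi,e,p$ are given for some $j<n/m$. Let $Y=Y_{j+1}$, let $i_0$ be the index of the block containing $Y$, and put $T=e\cup p_{i_0}$.

Apply Lemma~\ref{lem:support} to the $\kappa+1$ binary polymorphisms $b_e,b_{e\cup p_1},\dots,b_{e\cup p_\kappa}$ and to $f_{T,Y}$. We obtain a state $\xi'$ whose weight function $w$ still satisfies \eqref{eq:invariant}, and for which the set
\[
Z=\{a\in\{0,1\}^Y\mid w(T\cup a)>0\}
\]
has at most $L$ elements. Since $\sum_a w(T\cup a)=w(T)>0$, we can pick $a\in Z$. For every other member of $Z$, choose a literal of $a$ that this member does not contain. The chosen literals form a term $q\subseteq a$ with $|q|<L$, and $a$ is the only member of $Z$ containing $q$.

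Put $e'=e\cup q$ and $p'=p\cup a$. Then $|e'|\leq(j+1)L\leq d$, so all the terms below have small sets of variables. By Lemma~\ref{lem:weights}(4), we have $w(e'\cup p_i)=w(e')$ for every $i$. For $i=i_0$, repeated use of Lemma~\ref{lem:weights}(2) now gives
\[
w(e')=w(T\cup q)=\sum_{\substack{a'\in\{0,1\}^Y\\ q\subseteq a'}}w(T\cup a')=w(T\cup a)>0.
\]
Since $T\cup a=e'\cup p'_{i_0}$, and $p'_i=p_i$ for $i\neq i_0$, the triple $\xi',e',p'$ satisfies \eqref{eq:invariant}.
\end{proof}

Take $\xi,e,p$ from Claim~\ref{claim:induction} for $j=n/m$, and let $w=w_\xi$. Call a literal $\lambda$ \emph{certain} if $w(e\cup\{\bar\lambda\})=0$. Since $w(e)>0$, two opposite literals are never both certain. Every $\lambda\in p_i$ is certain, because $w(e\cup\{\lambda\})\geq w(e\cup p_i)=w(e)$.

The set of certain literals is closed. Indeed, let $T$ be forbidden, let $\lambda\in T$, and suppose that the other literals of $T$ are certain. By Lemma~\ref{lem:weights}(2) and (3), adding a certain literal to a term that contains $e$ does not change its weight. As $\var(e\cup T)$ is small, we get
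\[
w(e\cup\{\lambda\})=w(e\cup T)\leq w(T)=0,
\]
so $\bar\lambda$ is certain.

By \eqref{eq:inputs}, the certain literals form a total assignment. If it contained a forbidden term, then by closedness it would contain two opposite literals. So it is a solution.
\end{proof}

\subsection{Conclusion}

We obtain a quantitative form of Theorem~\ref{thm:criterion}.

\begin{theorem}\label{thm:quantitative}
Let $\rel A\to\rel C$ with $\rel A$ finite, and suppose that $\pol(\rel A,\rel C)$ has a state. Let $\kappa\geq1$ be such that $\aut(\rel C)$ has finitely many orbits on tuples of length $(\kappa+2)|A|^2$. Suppose that $\CSP(\rel C)$ is decidable in time $O(N^c)$ on instances of size $N$, where $c\geq1$. Then for every $\varepsilon>0$, satisfiability of circuits with $n$ inputs and $s$ nodes is decidable in time $O(2^{(2c/\kappa+\varepsilon)n}s^{O(c)})$.
\end{theorem}

\begin{proof}
Let $L$ be the number of these orbits and let $H$ be the binary entropy function. Choose $m\geq2L$ so large that $\eta=H(L/m)+2L/m$ is at most $\varepsilon/c$. Given a circuit, add fewer than $\kappa m$ unused inputs so that $\kappa m$ divides $n$, and let $\Phi$ be the associated formula.

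There are at most $2^{H(L/m)n}$ sets of at most $d$ inputs, and there are $4^t$ terms on $t$ variables. So the number of terms with a small set of variables is at most
\[
\kappa\cdot2^{H(L/m)n}\cdot(s+1)^3\cdot4^{n/\kappa+d+3}=O\big(2^{(2/\kappa+\eta)n}s^3\big).
\]
For each term there are at most $2s$ choices of $Y$, and all arities have at most $2^m+1$ elements, which is a constant. Hence $\rel I(\Sigma(\Phi),\rel A)$ has size at most $N=O(2^{(2/\kappa+\eta)n}s^4)$, and it can be built in time $Ns^{O(1)}$. By Proposition~\ref{prop:reduction}, it maps to $\rel C$ exactly when the circuit is satisfiable.
\end{proof}

If $\rel C$ is $\omega$-categorical, then $\kappa$ can be taken arbitrarily large while $c$ stays fixed. This proves Theorem~\ref{thm:criterion}.

\section{States from sandwiches}\label{sect:states}

\subsection{Polymorphisms of $(2,4)$-SAT}

Let $g\in\pol(\rel S_2,\rel S_1)$ have arity $X$. We identify subsets of $X$ with their characteristic functions, and call $U\subseteq X$ \emph{true} or \emph{false} according to the value $g(U)$.

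\begin{lemma}\label{lem:trade}
The following hold:
\begin{enumerate}
\item Exactly one of $U$ and $X\setminus U$ is true.
\item If $U_1,U_2$ are true and $\chi_{U_1}+\chi_{U_2}\leq\chi_{V_1}+\chi_{V_2}$, then $V_1$ or $V_2$ is true.
\item Supersets of true sets are true, and any two true sets intersect.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) holds since $g$ preserves $\neq$. In (2), every element lies in at least two of the sets $X\setminus U_1$, $X\setminus U_2$, $V_1$, $V_2$. So one of these is true, and the first two are false. For (3), apply (2) with $U_1=U_2$ and $V_1=V_2$, and then use (1).
\end{proof}

Let $S,P\subseteq X$ be disjoint. We say that $S$ \emph{beats} $P$ if there is a set $Z$, disjoint from both, such that $Z\cup S$ is true and $Z\cup P$ is false. We write $S\succeq P$ if $P$ does not beat $S$. This means that $Z\cup S$ is true whenever $Z$ is disjoint from $S\cup P$ and $Z\cup P$ is true. The next observation is classical in threshold logic~\cite{Muroga}.

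\begin{lemma}\label{lem:compare}
If $S$ beats $P$, then $S\succeq P'$ for all $P'\subseteq P$. In particular, any two disjoint sets are comparable under $\succeq$.
\end{lemma}

\begin{proof}
Let $Z$ witness that $S$ beats $P$, and let $Z'$ be disjoint from $S\cup P'$ with $Z'\cup P'$ true. We have $\chi_{Z'\cup P'}+\chi_{Z\cup S}\leq\chi_{Z'\cup S}+\chi_{Z\cup P}$. As $Z\cup P$ is false, $Z'\cup S$ is true by Lemma~\ref{lem:trade}(2).
\end{proof}

Fix an odd number $\ell=2h+1\geq3$, and let $\maj_\ell$ be the majority function of arity $\ell$. Call $S\subseteq X$ \emph{heavy} if $X\setminus S$ can be partitioned into $\ell$ sets, possibly empty, each of which is beaten by $S$. Heavy sets are non-empty by Lemma~\ref{lem:trade}(3). If $S$ is heavy for a minor $g^\pi$, then taking preimages shows that $\pi^{-1}(S)$ is heavy for $g$.

The next lemma lets us find either large majorities or hardness. Related dichotomies are known for minions of linear threshold functions~\cite{BanakhKozik} and, conditionally, for monotone functions~\cite{BGS}.

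\begin{lemma}\label{lem:heavy}
The following hold:
\begin{enumerate}
\item If\/ $\maj_\ell$ is not a minor of $g$, then $g$ has a heavy set of size at most $\ell$.
\item There are no $4\ell+5$ pairwise disjoint heavy sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every tournament has a Hamiltonian path. So by Lemma~\ref{lem:compare} we may assume that $X=[n]$ and $\{i\}\succeq\{i+1\}$ for all $i<n$. A true set then stays true when one of its elements moves one step down to a free position. It follows that
\begin{equation}\label{eq:dominate}
\text{if $U$ is true and $|V\cap[i]|\geq|U\cap[i]|$ for all $i\in[n]$, then $V$ is true.}
\end{equation}
To see this, move the $j$th smallest element of $U$ down to the $j$th smallest element of $V$, for $j=1,2,\dots$ in turn. The result is a true subset of $V$.

Consider the minor of $g$ given by reduction modulo $\ell$. If all its sets of size $h$ were false, it would be $\maj_\ell$ by Lemma~\ref{lem:trade}. So some union $W\subseteq[n]$ of $h$ residue classes is true. Let $S=[\min(n,\ell)]$, and let $P_1,\dots,P_\ell$ be the intersections of the residue classes with $[n]\setminus S$.

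Let $V$ be the union of $S$ and any $h$ of the sets $P_r$. If $i\leq\min(n,\ell)$, then $[i]\subseteq V$. If $\ell<i\leq n$ and $q=\lfloor i/\ell\rfloor$, then
\[
|V\cap[i]|\geq\ell+h(q-1)\geq h(q+1)\geq|W\cap[i]|.
\]
So $V$ is true by \eqref{eq:dominate}. Taking complements, the union of any $h+1$ of the sets $P_r$ is false. Hence $S$ beats each $P_r$, with the union of $h$ of the other sets as a witness, and $S$ is heavy.

(2) Suppose that there are $4\ell+5$ such sets. By Lemma~\ref{lem:compare} and averaging, one of them, say $S$, satisfies $T\succeq S$ for at least $2\ell+2$ of the others. We show that the union of any $\ell+1$ of these others, say $T_0,\dots,T_\ell$, is true. This gives two disjoint true sets, contradicting Lemma~\ref{lem:trade}(3).

Let $U=X\setminus(S\cup T_1\cup\dots\cup T_\ell)$. If $U$ is false, then $S\cup T_1\cup\dots\cup T_\ell$ is true, and we can replace $S$ by $T_0$. So suppose that $U$ is true, and let $P_1,\dots,P_\ell$ witness that $S$ is heavy. Put
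\[
U_j=T_1\cup\dots\cup T_j\cup\big(U\setminus(P_1\cup\dots\cup P_j)\big).
\]
We pass from $U_{j-1}$ to $U_j$ by replacing $U\cap P_j$ by $S$, and then $S$ by $T_j$. Both steps preserve truth, since $S\succeq U\cap P_j$ by Lemma~\ref{lem:compare} and $T_j\succeq S$. As $U_0=U$ is true, so is $U_\ell=T_1\cup\dots\cup T_\ell$, and so is its superset $T_0\cup\dots\cup T_\ell$.
\end{proof}

\subsection{Weighing with majorities}

Let $\rel C$ be a sandwich of $(\rel S_2,\rel S_1)$. For a homomorphism $u\colon\rel S_2\to\rel D$ and $F\in\pol(\rel D,\rel S_1)$, let $F\circ u\in\pol(\rel S_2,\rel S_1)$ be obtained by applying $u$ to every argument. We say that $\rel C$ \emph{has majorities} if, for every finite substructure $\rel D$ of $\rel C$, every homomorphism $u\colon\rel S_2\to\rel D$ and every odd $\ell\geq3$, some $F\in\pol(\rel D,\rel S_1)$ satisfies $F\circ u=\maj_\ell$.

\begin{proposition}\label{prop:weighing}
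If $\rel C$ has majorities, then $\pol(\rel S_2,\rel C)$ has a state.
\end{proposition}

\begin{proof}
Fix a homomorphism $u\colon\rel S_2\to\rel C$, and write $\mathbf0=u(0)$ and $\mathbf1=u(1)$. Let $\mathcal P_u$ consist of those $f\in\pol(\rel S_2,\rel C)$, of any arity $X$, with $f(\emptyset)=\mathbf0$ and $f(X)=\mathbf1$.

\begin{claim}\label{claim:approx}
Let $\mathcal F\subseteq\mathcal P_u$ be finite and non-empty, and let $K\geq1$. There is $\sigma\colon C\to[0,1]$ with $\sigma(\mathbf1)=1$ such that, for all $f\in\mathcal F$ and all disjoint sets $U,V$ of coordinates of $f$,
\[
\big|\sigma(f(U\cup V))-\sigma(f(U))-\sigma(f(V))\big|\leq1/K.
\]
\end{claim}

\begin{proof}
Let $\rel D$ be the substructure induced by the union of the images of the members of $\mathcal F$. Let $h\geq K$ be large in terms of $K$ and $|D|$, and choose $F\in\pol(\rel D,\rel S_1)$ with $F\circ u=\maj_{2h+1}$. Split the coordinates of $F$ into sets $I_0,I_1,I_2$ of sizes $K$, $h-K$ and $h+1$.

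For $x\in D$ and $J\subseteq I_2$, let $G(x,J)$ be the value of $F$ on the tuple that is $x$ on $I_0$, is $\mathbf1$ on $I_1\cup J$, and is $\mathbf0$ on $I_2\setminus J$. Then
\begin{equation}\label{eq:ends}
G(\mathbf1,J)=1\iff|J|\geq1,\qquad G(\mathbf0,J)=1\iff|J|\geq K+1.
\end{equation}
Colour each $J$ by the tuple $(G(x,J))_{x\in D}$. Since $h$ is large, Ramsey's theorem gives a set $I\subseteq I_2$ of size $2K+2$ such that, for $J\subseteq I$ with $|J|\leq K+1$, the colour of $J$ depends only on $|J|$. For $0\leq j\leq K+1$, write $G(x,j)$ for the value on subsets of $I$ of size $j$.

Let $f\in\mathcal F$ have arity $X$. Substitute $f$ into all the coordinates of $F$ in $I_0$, with the same variables each time, and substitute $u$ into the other coordinates. This gives $g\in\pol(\rel S_2,\rel S_1)$, whose arity is the disjoint union of $X$, $I_1$ and $I_2$, and which satisfies
\[
g(U\cup I_1\cup J)=G(f(U),J)\qquad\text{for all } U\subseteq X,\ J\subseteq I_2.
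\]
Every $x\in D$ has the form $f(U)$ for some $f\in\mathcal F$, so Lemma~\ref{lem:trade}(3) gives $G(\mathbf0,j)\leq G(x,j)\leq G(\mathbf1,j)$. By \eqref{eq:ends}, the number
\[
t(x)=\min\{j\mid G(x,j)=1\}
\]
lies in $[K+1]$, with $t(\mathbf1)=1$ and $t(\mathbf0)=K+1$.

Suppose that $U_1,U_2,V_1,V_2\subseteq X$ satisfy $\chi_{U_1}+\chi_{U_2}=\chi_{V_1}+\chi_{V_2}$. We show that
\begin{equation}\label{eq:almost}
t(f(U_1))+t(f(U_2))\geq t(f(V_1))+t(f(V_2))-1.
\end{equation}
Choose disjoint $J'_1,J'_2\subseteq I$ with $|J'_i|=t(f(V_i))-1$. If \eqref{eq:almost} fails, then $J'_1\cup J'_2$ contains disjoint sets $J_1,J_2$ with $|J_i|=t(f(U_i))$. The two sets $U_i\cup I_1\cup J_i$ are true for $g$, and the two sets $V_i\cup I_1\cup J'_i$ are false. This contradicts Lemma~\ref{lem:trade}(2).

For disjoint $U,V$ we have $\chi_U+\chi_V=\chi_{U\cup V}+\chi_\emptyset$. Applying \eqref{eq:almost} in both directions gives
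\[
\big|t(f(U))+t(f(V))-t(f(U\cup V))-(K+1)\big|\leq1.
\]
So we can take $\sigma(x)=(K+1-t(x))/K$ for $x\in D$, and $\sigma(x)=0$ elsewhere.
\end{proof}

By Claim~\ref{claim:approx} and compactness of $[0,1]^C$, there is $\sigma_u\colon C\to[0,1]$ such that $\sigma_u(\mathbf1)=1$ and $U\mapsto\sigma_u(f(U))$ is additive for every $f\in\mathcal P_u$. Each polymorphism $f$ lies in exactly one $\mathcal P_u$, and all its minors lie in the same one. Put $\xi(f)(U)=\sigma_u(f(U))$. This is a probability measure, and $\xi$ is a state because $f^\pi(U)=f(\pi^{-1}(U))$.
\end{proof}

\subsection{Conclusion}

\begin{proposition}\label{prop:alternative}
Let $\rel C$ be a sandwich of $(\rel S_2,\rel S_1)$. One of the following holds:
\begin{enumerate}
\item $\pol(\rel S_2,\rel C)$ has a state.
\item There are a finite substructure $\rel D$ of $\rel C$ and $k\geq1$ such that a formula $\Phi$ has a solution if and only if $\Lambda_k(\Phi)$ is satisfied in $\pol(\rel D,\rel C)$.
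\end{enumerate}
\end{proposition}

\begin{proof}
If $\rel C$ has majorities, then (1) holds by Proposition~\ref{prop:weighing}. Otherwise, let $\rel D,u,\ell$ witness the failure. Since $(F\circ u)^\pi=F^\pi\circ u$, there is no $F\in\pol(\rel D,\rel S_1)$ such that $\maj_\ell$ is a minor of $F\circ u$. By Lemma~\ref{lem:heavy}(1), we can choose for each $F$ a heavy set $\sel(F)$ of $F\circ u$ with at most $\ell$ elements.

Consider a chain $F_0,\dots,F_r$ as in Theorem~\ref{thm:BK}, with $r=4\ell+4$, and let $\pi_{0,0}$ be the identity. The $4\ell+5$ sets $\pi_{0,i}^{-1}(\sel(F_i))$ are heavy for $F_0\circ u$. By Lemma~\ref{lem:heavy}(2), two of them, with indices $i<j$, share an element $x$. Then $\pi_{0,j}(x)$ lies in $\pi_{i,j}(\sel(F_i))\cap\sel(F_j)$. So Theorem~\ref{thm:BK} applies and provides $k$.

If $\Lambda_k(\Phi)$ is satisfied in $\pol(\rel D,\rel C)$, then composing with a homomorphism $\rel C\to\rel S_1$ shows that it is satisfied in $\pol(\rel D,\rel S_1)$, so $\Phi$ has a solution. Conversely, given a solution $z$, interpret $g_Q$ by the projection onto the coordinate $z|_Q$.
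\end{proof}

In the second case, $\Phi\mapsto\rel I(\Lambda_k(\Phi),\rel D)$ is a polynomial-time reduction from 3-SAT to $\CSP(\rel C)$, where formulas for which some arity is empty are sent to a fixed no-instance. This proves Theorem~\ref{thm:states}.

\section{Proof of Theorem~\ref{thm:main}}\label{sect:proof}

For the statement about FPC we use a standard argument in the style of Cai, F\"urer and Immerman~\cite{CFI}. We regard a system of equations $x+y+z=c$ over $\mathbb Z_2$ as a formula in which all variables are inputs, and in which the assignments violating an equation are forbidden. We need two known facts.
\begin{itemize}
\item There is $\delta>0$ such that, for all large $n$, some system $\Phi$ on $n$ variables has no solution but has a non-empty family $\mathcal H$ of partial solutions with the following properties: $\mathcal H$ is closed under restriction, and every member with fewer than $\delta n$ variables extends within $\mathcal H$ to any further variable (see~\cite{AtseriasDawar}).
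\item For every FPC sentence there is $j$ such that the sentence does not distinguish two finite structures on which Duplicator wins the bijective $j$-pebble game~\cite{Hella}. In each round of this game, Spoiler lifts a pair of pebbles, Duplicator names a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator must keep the pebbled map a partial isomorphism.
\end{itemize}

\begin{proposition}\label{prop:fpc}
If $\rel C$ is an $\omega$-categorical sandwich of $(\rel S_2,\rel S_1)$, then $\CSP(\rel C)$ is not definable in FPC.
\end{proposition}

\begin{proof}
Suppose that it is. Contracting the components of $E$ is an FPC interpretation. So there is an FPC sentence that holds in $\rel I^{=}(\Sigma,\rel A)$ exactly when $\Sigma$ is satisfied in $\pol(\rel A,\rel C)$, for all $\Sigma$ and all finite $\rel A$. Let $j$ be the number of pebbles for this sentence.

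Let $\Phi$ and $\mathcal H$ be as above, and let $\Phi_0$ be obtained from $\Phi$ by setting all right-hand sides to $0$. Then $\Phi_0$ has a solution. We define $\rel A$, $\Sigma$ and $\Sigma_0$ according to the two cases of Proposition~\ref{prop:alternative}.
\begin{enumerate}
\item In the first case, let $\rel A=\rel S_2$. Choose $\kappa$, then $L$ as in Section~\ref{sect:reduction}, and then $m$, so that $j(1/\kappa+L/m)<\delta$. Let $n$ be a large multiple of $\kappa m$. Put $\Sigma=\Sigma(\Phi)$ and $\Sigma_0=\Sigma(\Phi_0)$, with the same blocks and chunks. The \emph{supports} of the symbols $u$, $b_T$ and $f_{T,Y}$ are $\emptyset$, $\var(T)$ and $\var(T)\cup Y$.
\item In the second case, let $\rel A=\rel D$, let $n$ be large, and put $\Sigma=\Lambda_k(\Phi)$ and $\Sigma_0=\Lambda_k(\Phi_0)$. The support of $g_Q$ is $Q$.
\end{enumerate}
By Propositions~\ref{prop:reduction} and~\ref{prop:alternative}, in both cases $\pol(\rel A,\rel C)$ satisfies $\Sigma_0$ but not $\Sigma$. In both cases, the union of any $j$ supports has fewer than $\delta n$ elements. The support of an element $(f,a)$ of $\rel I^{=}(\Sigma,\rel A)$ or $\rel I^{=}(\Sigma_0,\rel A)$ is that of $f$.

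Let $\tau$ be a partial solution of $\Phi$. Replace each literal $x=c$ with $x\in\dom(\tau)$ by $x=c+\tau(x)$. Among the terms on $\dom(\tau)$, this maps those forbidden in $\Phi$ exactly onto those forbidden in $\Phi_0$. Applied to the indices and arities of the symbols, it therefore maps the part of $\Sigma$ supported in $\dom(\tau)$ onto the corresponding part of $\Sigma_0$. This yields an isomorphism $\theta_\tau$ between the substructures of $\rel I^{=}(\Sigma,\rel A)$ and $\rel I^{=}(\Sigma_0,\rel A)$ induced by the elements supported in $\dom(\tau)$. It preserves supports, and $\theta_{\tau'}$ extends $\theta_\tau$ whenever $\tau'$ extends $\tau$.

Duplicator maintains some $\tau\in\mathcal H$ whose domain is the union of the supports of the pebbled elements, and such that $\theta_\tau$ extends the pebbled map. When a pair is lifted, she restricts $\tau$ accordingly. For each support $Q$, she then chooses $\tau_Q\in\mathcal H$ extending $\tau$ to $\dom(\tau)\cup Q$, and maps the elements with support exactly $Q$ by $\theta_{\tau_Q}$. Together these maps form a bijection. If Spoiler picks an element with support $Q$, she continues with $\tau_Q$. So Duplicator wins the game, although the sentence distinguishes the two structures. This is a contradiction.
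\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the well-known sandwich given by linear programming (cf.~\cite{AGH,BG}),
\[
\rel L=(\mathbb Q\setminus\{0\};\ x+y=0,\ x_1+x_2+x_3+x_4\geq0).
\]
The map $x\mapsto2x-1$ is a homomorphism $\rel S_2\to\rel L$. Sending positive numbers to $1$ and negative numbers to $0$ is a homomorphism $\rel L\to\rel S_1$. The constraints of an instance define a rational convex cone, and the instance maps to $\rel L$ if and only if this cone is contained in no coordinate hyperplane. This holds if and only if, for each variable $x$, the constraints remain feasible after adding one of $x\geq1$ and $x\leq-1$. Feasibility of linear programs is definable in FPC~\cite{ADH}, and hence so is $\CSP(\rel L)$.

Now let $\rel C$ be an $\omega$-categorical sandwich, and suppose that $\CSP(\rel C)$ is in P. If $\CSP(\rel C)$ is NP-hard, then circuit satisfiability is in P. Otherwise $\pol(\rel S_2,\rel C)$ has a state by Theorem~\ref{thm:states}, and circuit satisfiability is subexponential by Theorem~\ref{thm:criterion}. This proves the first item. The second item is Proposition~\ref{prop:fpc}.
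\end{proof}

The first item also holds for every $\omega$-categorical structure that pp-constructs $(\rel S_2,\rel S_1)$ in the sense of~\cite{BBKO}. Such a structure has a pp-power that is a sandwich. This pp-power is again $\omega$-categorical, and its CSP reduces in polynomial time to that of the original structure.

Finally, the proof gives a trade-off between the symmetry of a sandwich and its running time, which applies beyond $\omega$-categorical structures.

\begin{corollary}
Assume ETH. There is $\gamma>0$ with the following property. If $\rel C$ is a sandwich of $(\rel S_2,\rel S_1)$ with finitely many orbits of $k$-tuples, where $k\geq12$, and $\CSP(\rel C)$ is decidable in time $O(N^c)$ with $c\geq1$, then $c\geq\gamma k$.
\end{corollary}

\begin{proof}
By ETH, there is $\varepsilon_0>0$ such that circuit satisfiability is not decidable in time $2^{\varepsilon_0n}s^{O(1)}$. In particular $\mathrm P\neq\mathrm{NP}$, so $\pol(\rel S_2,\rel C)$ has a state by Theorem~\ref{thm:states}. Apply Theorem~\ref{thm:quantitative} with $\kappa=\lfloor k/4\rfloor-2\geq k/15$. It gives $2c/\kappa\geq\varepsilon_0$, so we can take $\gamma=\varepsilon_0/30$.
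\end{proof}

\end{document}
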